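# Smaller Sketches for Approximate Nearest Neighbor with Spread-Out Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

If a query has $m$ of the $n$ stream points within distance $r$, then a uniform sample of about $k=n/m$ points suffices for $(c,r)$-Approximate Near Neighbor (ANN) search. Danait, Das and Bhore index such a sample with space $k^{1+\rho}$ and query time $k^{\rho}$, and ask whether the overhead $k^\rho$ can be reduced. When the $m$ neighbors are copies of one point, this is ordinary ANN on $k$ points. We ask what happens when they are *different* points.

Suppose that, in Euclidean space, every $1/M$ fraction of the neighbors has variance at least $\beta r^2$. We show that once $M$ is a large enough power of $k$, the problem is equivalent to ordinary ANN on $\tilde O(k)$ points with the larger approximation factor
$$c_\beta=\sqrt{\frac{c^2-\beta}{1-\beta}},$$
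up to an arbitrarily small error in this factor. The reduction makes one pass, accepts any arrival order, and assumes nothing about the rest of the data.

As a result, the best known exponent $\rho=1/(2c^2-1)$ drops to arbitrarily near $(1-\beta)/(2c^2-1-\beta)$. For this it is enough that $M\ge k^{K/c^2}$, where $K$ depends only on the error. The exponent tends to zero as the neighbors become orthogonal when seen from the query. Any further improvement would also improve worst-case ANN.

## 1 Introduction

A similarity search system that reads a long stream cannot keep every point. It can still answer queries that fall in well-populated regions, since any one of many neighbors is an acceptable answer. Existing guarantees for such queries use only the *number* of neighbors. This paper uses their geometry.

**Approximate Nearest Neighbor (ANN):** In the $(c,r)$-ANN problem, a query with a data point within distance $r$ must be answered by a data point within distance $cr$. Locality-sensitive hashing (LSH) solves it on $N$ points with space about $N^{1+\rho}$ and query time about $N^\rho$ [IM98, HIM12]. In Euclidean space, data-independent hashing gives $\rho=1/c^2$ [AI06], and data-dependent hashing gives $\rho=1/(2c^2-1)$ [AR15]. The best known time–space trade-off is that of [ALRW17].

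**Dense Neighborhoods:** Har-Peled and Kumar [HK12] used sampling to answer approximate $m$-th nearest neighbor queries in sublinear space. Danait, Das and Bhore [DDB25] study streams in which each $r$-ball holds a Poisson number of points with mean $m\approx n^\eta$, and they apply LSH to a sample of size $k=n/m$. They prove a lower bound of $\Omega(k)$ bits and leave the remaining factor $k^\rho$ open. Indexing their sample with [ALRW17] gives the best bounds we know of for dense queries. The sketch of [CBS20] treats the opposite case of sparse neighborhoods.

**Diverse and Noisy Neighbors:** The hard instance of [DDB25] puts each set of $m$ points in one tight cluster. Deduplicated or noisy data looks different, because the neighbors of a query are also far from one another. Abbar et al. [AAIMV13] treat diversity as a requirement on the output. Abdullah et al. [AAKK14] remove high-dimensional noise when the clean data lies in a low-dimensional subspace. Neither addresses the following question.

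> *Are $m$ different near neighbors more useful than $m$ copies of one near neighbor, and if so, by exactly how much?*

We work with insertion-only streams and treat deletions in Section 3.4. Streams and queries are fixed independently of the algorithm's randomness. Space is counted in real-valued words. The notation $\tilde O$ hides powers of $\log n$ and factors depending on $c$ and $\epsilon$, and $o(1)$ refers to $k\to\infty$.

### 1.1 Problem Definitions

For a finite multiset $S\subset\mathbb R^d$, let $z(S)$ be its centroid and let $\operatorname{Var}(S)=\frac1{|S|}\sum_{x\in S}\|x-z(S)\|^2$. Let $P$ be the multiset of stream points.

**Definition 1.1 (Spread query).** Let $1\le M\le m$ and $0\le\beta\le1$. A query $q$ is *$(m,\beta,M)$-spread* if there is $A\subseteq P\cap B(q,r)$ with $|A|\ge m$ such that
$$\operatorname{Var}(S)\ge\beta r^2\quad\text{for every }S\subseteq A\text{ with }|S|\ge|A|/M .$$

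The property is preserved when $M$ decreases. For example, $j$ points at pairwise distance at least $\sigma r$ have variance at least $(1-1/j)\sigma^2r^2/2$. So in a $\sigma r$-separated stream, every query with $m$ neighbors is spread with $\beta\approx\sigma^2/2$ for any $M=o(m)$. Neighbors at distance $r$ in nearly orthogonal directions have $\beta\approx1$.

**Problem 1.2 (Streaming ANN with spread neighborhoods).** Read a stream $P$ of at most $n$ points in $\mathbb R^d$. Given an $(m,\beta,M)$-spread query $q$, return a point of $P\cap B(q,cr)$ with probability at least $0.9$.

Throughout, $k=n/m$ and
$$c_{\beta,\epsilon}=\sqrt{\frac{c^2-\beta}{1-\beta+\epsilon}},\qquad 0<\epsilon<\min\{1,c^2-1\}.$$

### 1.2 Our Contributions

We show that $\beta r^2$ can be subtracted from both squared radii, and that this is the entire gain.

1. **A one-pass reduction.** For $M\ge k^K$, where $K=O(\epsilon^{-8})$, Problem 1.2 reduces to ordinary $c_{\beta,\epsilon}$-ANN on $\tilde O(k)$ points (Theorem 3.7).
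2. **A better trade-off.** The resulting exponents hold already for $M\ge k^{K/c^2}$ (Theorem 3.8). The sketch does not need to know $\beta$, and its running time adapts to each query.
3. **A matching converse.** Ordinary $c_{\beta+\epsilon}$-ANN on $k$ points reduces to Problem 1.2 (Theorem 4.1). We also show that reductions to centroids need $M$ to be polynomial in $k$ (Proposition 4.3).

The table lists exponents of $k$, in the limit $\epsilon\to0$.

| Regime | [DDB25] with [AI06] | Sampling with [ALRW17] | This paper |
|---|---|---|---|
| $\rho$, for space $k^{1+\rho}$ and time $k^\rho$ | $\frac1{c^2}$ | $\frac1{2c^2-1}$ | $\frac{1-\beta}{2c^2-1-\beta}$ |
| Time, for space $k^{1+o(1)}$ | – | $\frac{2c^2-1}{c^4}$ | $\frac{(1-\beta)(2c^2-1-\beta)}{(c^2-\beta)^2}$ |
| Space, for time $k^{o(1)}$ | – | $\left(\frac{c^2}{c^2-1}\right)^2$ | $\left(\frac{c^2-\beta}{c^2-1}\right)^2$ |

For $c=\sqrt2$ and an $r$-separated stream, the first row reads $1/2$, $1/3$, $1/5$.

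For separated streams with $m=n^\eta$, our hypothesis holds for every $c$ when $\eta$ is close enough to $1$. It also holds for every $\eta>0$ when $c$ is large enough. The constant $K$ is large, so the results are asymptotic, and we report no experiments.

**Techniques.** The centroid of a few random neighbors lies within about $\sqrt{1-\beta}\,r$ of the query, so we index centroids of small groups. The difficulty is to form only $\tilde O(k)$ groups before the query is known. Dense balls can overlap arbitrarily, and the points around a neighbor of $q$ need not be neighbors of $q$.

We form the groups inside hash buckets. After a random number of hash bits, the whole population of a typical bucket looks like the part of it that is near $q$. This holds even when that part is a tiny fraction of the bucket. The proof adapts the entropy argument behind the pinning lemma of Montanari [Mon08] and Raghavendra and Tan [RT12]. To draw several points from one bucket in a single pass, we scale its sampling rate by a random factor, as in precision sampling [AKO11].

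## 2 Preliminaries

Unless stated otherwise, we scale distances so that $r=1$. Entropies use natural logarithms.

### 2.1 Locality Sensitive Hashing

We use two known families.

**Ball hash [AI06].** Fix an integer $D\ge1$ and put $w=\sqrt D$. Draw a matrix $\Pi\in\mathbb R^{D\times d}$ with independent $N(0,1/D)$ entries. Draw independent uniformly shifted copies $\Gamma_1,\Gamma_2,\dots$ of the grid $4w\mathbb Z^D$. Set $g(x)=(i,y)$, where $\Gamma_i$ is the first grid with a point $y$ within distance $w$ of $\Pi x$.

Let $\theta=\operatorname{vol}B(0,w)/(4w)^D$. Then $i$ is geometric with mean $1/\theta$, and $y-\Pi x$ is uniform in $B(0,w)$, independently of $\Pi$. Shifts are generated as needed, and labels are encoded as integer vectors.

**Sign hash [RL09].** Fix $\lambda>0$. Draw $j\in\{1,2\}$, $b\in[0,2\pi]$ and $\tau\in[-1,1]$ uniformly, and draw $\omega\sim N(0,2j\lambda I)$. Set
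$$s(x)=\operatorname{sign}\big(\cos(\langle\omega,x\rangle+b)-\tau\big).$$

### 2.2 Approximate Nearest Neighbor

For $a>1$ and $\rho_u\ge0$, define
$$\rho_q(a,\rho_u)=a^{-4}\Big(\sqrt{2a^2-1}-(a^2-1)\sqrt{\rho_u}\Big)_+^2 .$$
This is nonincreasing in $a$, and it vanishes when $1+\rho_u=(1-a^{-2})^{-2}$.

**Theorem 2.1 ([ALRW17]).** *For fixed $a>1$ and $\rho_u\ge0$, Euclidean $a$-ANN on $N$ points can be solved with space $N^{1+\rho_u+o(1)}+O(dN)$ and query time $N^{\rho_q(a,\rho_u)+o(1)}+dN^{o(1)}$.*

**Theorem 2.2 ([AI06, HIM12]).** *Euclidean $a$-ANN has a fully dynamic data structure with space $dN^{1+1/a^2+o(1)}$, and with query and update time $dN^{1/a^2+o(1)}$.*

By repetition, both structures succeed with probability $0.99$ on a fixed query.

### 2.3 Centroids and Kernel Distances

For every finite multiset $G$ and every point $q$,
$$\frac1{|G|}\sum_{x\in G}\|x-q\|^2=\|q-z(G)\|^2+\operatorname{Var}(G).\tag{1}$$

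For probability measures $\mu,\nu$ and $j\in\{1,2\}$, the Gaussian kernel distance $\Delta_j$ is given by
$$\Delta_j(\mu,\nu)^2=\iint e^{-j\lambda\|x-y\|^2}\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$
The kernel is an inner product of unit vectors in a Hilbert space. By Cauchy–Schwarz, $\Delta_j$ bounds the difference between the two kernel density estimates at every point $p$:
$$\Big|\int e^{-j\lambda\|x-p\|^2}\,d(\mu-\nu)(x)\Big|\le\Delta_j(\mu,\nu).\tag{2}$$

A sign hash detects this distance:
$$\mathbb E_s\Big(\int s\,d(\mu-\nu)\Big)^2\ge\tfrac14\big(\Delta_1^2+\Delta_2^2\big).\tag{3}$$
To see this, apply Jensen's inequality in $\tau$, using $\mathbb E_\tau s(x)=\cos(\langle\omega,x\rangle+b)$. For fixed $j$, the product of these cosines at $x$ and $y$ has expectation $\frac12e^{-j\lambda\|x-y\|^2}$. Averaging over $j$ gives (3).

## 3 Streaming $(c,r)$-Approximate Near Neighbor with Spread Neighborhoods

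### 3.1 The Algorithm

The algorithm takes an integer $D\ge1$ such that $\Lambda=(\ln k)/D\ge1$. Put
$$\delta=\frac\epsilon4,\qquad h=\Big\lceil\frac{1000}{\delta^2}\Big\rceil,\qquad\lambda=\frac{\delta}{100\sqrt h},$$
$$J=\lceil128\Lambda\rceil,\qquad T=\Big\lceil\frac{40000\Lambda}{\lambda^4}\Big\rceil,\qquad M_0=e^{9T}.$$
Then $M_0\le k^{K_0/D}$ for some $K_0=O(\epsilon^{-8})$ that depends only on $\epsilon$. We set $K=4K_0$.

> **Algorithm 1: Group sampling and querying.**
>
> *Sketching.* Run 120 independent copies of Steps 1–4.
>
> 1. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Draw ball hashes $g_1,\dots,g_J$ and sign hashes $s_1,\dots,s_t$. A *bucket* consists of the stream points that share all $J+t$ hash values.
> 2. Give the buckets $C$ pairwise independent uniform values $U_C\in[0,1)$.
> 3. When a point $x$ arrives in bucket $C$, draw a uniform priority $\pi_x\in[0,1]$. Keep $x$ if $\pi_x\le h/(m\max\{U_C,1/M_0\})$.
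> 4. In each bucket with at least $h$ kept points, the $h$ points of lowest priority form a *group*.
>
> *Indexing.*
>
> 5. For each integer $j\ge0$ with $j\delta\le1+\delta$, let $I_j$ consist of the centroids of all groups with variance in $[j\delta,(j+1)\delta)$. Index $I_j$ for ANN with near radius $r_j$ and far radius $R_j$, where $r_j^2=1+2\delta-j\delta$ and $R_j^2=c^2-\delta-j\delta$.
>
> *Query processing.*
>
> 6. Query the instances $I_j$ in decreasing order of $j$. As soon as one returns a centroid within $R_j$ of $q$, output the member of that group closest to $q$.

Step 2 needs no table. If $\ell$ is the integer label of $C$, let $U_C$ be the fractional part of $\langle\alpha,\ell\rangle+\alpha_0$, where all coefficients are independent and uniform in $[0,1)$.

Since $\mathbb E[1/\max\{U_C,1/M_0\}]=1+\ln M_0$, the expected number of kept points is at most
$$120\,hk(1+\ln M_0)=O(\epsilon^{-10}k\log k).\tag{4}$$

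### 3.2 Correctness

Call a group $G$ *useful* for $q$ if
$$\frac1h\sum_{x\in G}\|x-q\|^2\le1+\delta\qquad\text{and}\qquad\operatorname{Var}(G)\ge\beta-\delta .$$
One useful group is enough.

**Lemma 3.1.** *Every output of Step 6 lies within distance $c$ of $q$. If $G$ is useful, then $z(G)$ belongs to an instance $I_j$ with*
$$\|q-z(G)\|\le r_j\le\sqrt{1-\beta+\epsilon},$$
*and $R_i/r_i\ge c_{\beta,\epsilon}$ for all $i\ge j$.*

*Proof.* Suppose a centroid of $I_j$ lies within $R_j$ of $q$. By (1), its group has mean squared distance at most $R_j^2+(j+1)\delta=c^2$ from $q$. This proves the first claim.

A useful group has variance at most $1+\delta$ by (1), so it belongs to $I_j$ for $j=\lfloor\operatorname{Var}(G)/\delta\rfloor$. Again by (1), $\|q-z(G)\|^2\le1+\delta-j\delta\le r_j^2$. Since $j\delta>\beta-2\delta$, we have $r_j^2\le1-\beta+\epsilon$. For $i\ge j$,
$$\frac{R_i^2}{r_i^2}=1+\frac{c^2-1-3\delta}{r_i^2}\ge1+\frac{c^2-1-\epsilon}{1-\beta+\epsilon}=c_{\beta,\epsilon}^2.\qquad\square$$

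Next we show that a ball hash separates distant points while revealing little about a point of $B(q,1)$.

**Lemma 3.2.** *Let $g$ be a ball hash.*

*(a) If $\|x-x'\|=u$, then $\Pr[g(x)=g(x')]\le\exp(-\min\{u^2,4D\}/16)$.*

*(b) Let $X$ be uniform on a finite multiset in $B(q,1)$, independently of $g$. The entropy of $g(X)$ for fixed $g$ has expectation at most $4$.*

*Proof.* (a) Let $v=\|\Pi(x-x')\|$. A collision requires the grid point chosen for $x$ to lie in $B(\Pi x',w)$. The intersection of the two balls lies in a ball of radius $(w^2-v^2/4)_+^{1/2}$. Given $\Pi$, the collision probability is therefore at most
$$(1-v^2/(4D))_+^{D/2}\le e^{-v^2/8}.$$
As $v^2$ is distributed as $u^2\chi_D^2/D$, the right side has expectation $(1+u^2/(4D))^{-D/2}$. Now use monotonicity in $u$ and the bound $\ln(1+a)\ge a/2$ on $[0,1]$.

(b) Give the label $(i,y)$ the weight
$$W(i,y)=e^{-\theta i}\min\{1,(w/\|y-\Pi q\|)^{2D}\},$$
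and let $\Sigma$ be the total weight of all labels. The second factor has integral $2\operatorname{vol}B(0,w)$ over $y\in\mathbb R^D$. Hence $\mathbb E\Sigma=\sum_{i\ge1}2\theta e^{-\theta i}\le2$. By Gibbs' and Jensen's inequalities, the expected entropy is at most $\ln2+\mathbb E[-\ln W(g(X))]$.

Write $g(X)=(i,y)$, $\xi=y-\Pi X$ and $a=\Pi(X-q)$. Since $\|\xi\|^2\le w^2=D$,
$$-\ln W(i,y)\le\theta i+\big(\|\xi+a\|^2-D\big)_+\le\theta i+\|a\|^2+2\langle\xi,a\rangle_+ .$$
We have $\mathbb E[\theta i]=1$ and $\mathbb E\|a\|^2\le1$. The vector $\xi$ is symmetric, independent of $a$, and has covariance at most $I$. Thus $2\,\mathbb E\langle\xi,a\rangle_+=\mathbb E|\langle\xi,a\rangle|\le1$. The total is at most $3+\ln2<4$. $\square$

Call $q$ *tame* if
$$|P\cap B(q,R)|\le me^{\Lambda R^2}\quad\text{for every integer }R\ge1.\tag{5}$$
The inequality is automatic when $R^2\ge D$, because $me^{\Lambda D}=n$. In particular, **every query is tame when $D=1$**.

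For Lemmas 3.3, 3.4 and 3.6, fix a tame $(m,\beta,M_0)$-spread query $q$ and its set $A$. Let $X$ be uniform in $A$. Consider one copy of the sketch, and extend its sign hashes to $s_1,\dots,s_T$. Let $C_i$ consist of the points of $P$ that agree with $X$ on $g_1,\dots,g_J,s_1,\dots,s_i$. Define
$$\Psi_i=\mathbb E\ln\frac{|C_i|}{|A\cap C_i|}\ \ge0 .$$

**Lemma 3.3.** *We have $\mathbb E\ln\frac{|A|}{|A\cap C_0|}\le516\Lambda$ and $\Psi_0\le526\Lambda$.*

*Proof.* The first quantity is the expected entropy of $(g_1(X),\dots,g_J(X))$. By subadditivity and Lemma 3.2(b), it is at most $4J\le516\Lambda$.

Consider a point whose distance from $q$ lies in $(R-1,R]$, for an integer $R\ge4$. Its distance from $X$ is at least $R-2\ge R/2$. By Lemma 3.2(a), it belongs to $C_0$ with probability at most $e^{-2\Lambda R^2}+k^{-32}$. Using (5),
$$\mathbb E|C_0|\le me^{9\Lambda}+m\sum_{R\ge4}e^{-\Lambda R^2}+nk^{-32}\le me^{10\Lambda}.$$
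Jensen's inequality gives $\mathbb E\ln(|C_0|/|A|)\le10\Lambda$. Adding the two bounds proves the claim. $\square$

For a set $C\subseteq P$ that meets $A$, let $\mu_C$ be uniform on $A\cap C$ and let $\nu_C$ be uniform on $C$. Call a bucket $C$ *good* if
$$|A\cap C|\ge e^{-8T}|A|\qquad\text{and}\qquad\Delta_j(\mu_C,\nu_C)\le\lambda^2\ \text{ for }j=1,2.$$
The next lemma is the main step.

**Lemma 3.4.** *With probability at least $1/2$ over Step 1, at least half of $A$ lies in good buckets.*

*Proof.* Condition on the hashes and on $C_i=C$. Then $X$ is uniform in $A\cap C$, and
$$\ln\frac{|C_i|}{|A\cap C_i|}-\ln\frac{|C_{i+1}|}{|A\cap C_{i+1}|}=\ln\frac{\mu_C(C_{i+1})}{\nu_C(C_{i+1})}.$$
The conditional mean of the right side is the Kullback–Leibler divergence between the laws of $s_{i+1}$ under $\mu_C$ and under $\nu_C$. By Pinsker's inequality, it is at least $\frac12\big(\int s_{i+1}\,d(\mu_C-\nu_C)\big)^2$.

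Let $E_i=\Delta_1(\mu_{C_i},\nu_{C_i})^2+\Delta_2(\mu_{C_i},\nu_{C_i})^2$. The hash $s_{i+1}$ is independent of $C_i$, so (3) gives
$$\Psi_i-\Psi_{i+1}\ge\tfrac18\,\mathbb E E_i .$$
Sum over $i<T$ and use Lemma 3.3. For the random index $t$,
$$\mathbb E E_t\le8\Psi_0/T\le\lambda^4/8 .$$
So $C_t$ violates the second condition with probability at most $1/8$.

Each sign hash adds at most $\ln2$ to the entropy of the label of $X$. Therefore
$$\mathbb E\ln\frac{|A|}{|A\cap C_t|}\le516\Lambda+T\ln2\le T .$$
So $C_t$ violates the first condition with probability at most $1/8$.

The expected fraction of $A$ outside good buckets is thus at most $1/4$. Markov's inequality completes the proof. $\square$

The algorithm samples from $\nu_C$, whereas the promise concerns $\mu_C$. The two kernel distances let us pass from one to the other. The second one controls distant outliers.

**Lemma 3.5.** *Let $\mu$ be supported in $B(q,1)$ and have variance at least $\beta$. Let $\nu$ be uniform on a multiset $C$ with $|C|\ge h^3$. Suppose $\Delta_j(\mu,\nu)\le\lambda^2$ for $j=1,2$. Then a uniformly random $h$-element subset of $C$ is useful with probability at least $1/2$.*

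*Proof.* Let $f(u)=(1-e^{-\lambda u})/\lambda$. This function is increasing and concave, and $u-\lambda u^2/2\le f(u)\le u$ for $u\ge0$. Put $Y(x)=f(\|x-q\|^2)$ and $Z(x,x')=f(\|x-x'\|^2)$.

Under $\mu$ we have $Y\le1$. Under $\mu\times\mu$, squared distances are at most $4$ and have mean at least $2\beta$, so $\mathbb EZ\ge2\beta-8\lambda$. Note that $f(u)^2=(1-2e^{-\lambda u}+e^{-2\lambda u})/\lambda^2$. Applying (2), once in each variable in the case of $Z$, gives
$$\mathbb E_\nu Y\le1+\lambda,\qquad\mathbb E_\nu Y^2\le4,\qquad\mathbb E_{\nu\times\nu}Z\ge2\beta-10\lambda .$$
Since $f$ is subadditive, $Z(x,x')\le2Y(x)+2Y(x')$. Hence $\mathbb E_{\nu\times\nu}Z^2\le64$.

First let $x_1,\dots,x_h$ be independent samples from $\nu$. Consider three events.

1. The average of the $Y(x_i)$ is at most $1+\lambda+\delta/2$. By Chebyshev's inequality, this fails with probability at most $16/(h\delta^2)\le0.016$.
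2. The average of $Z(x_i,x_{i'})$ over pairs $i\ne i'$ is at least $2\beta-10\lambda-\delta$. This average is a convex combination of averages over $\lfloor h/2\rfloor$ disjoint pairs, so its variance is at most $64/\lfloor h/2\rfloor$. The event fails with probability at most $0.13$.
3. Every $Y(x_i)$ is at most $10\sqrt h$. This fails with probability at most $h\cdot4/(100h)=0.04$.

Suppose all three hold. Then $\lambda Y(x_i)\le\delta/10$, so
$$\|x_i-q\|^2=-\frac{\ln(1-\lambda Y(x_i))}{\lambda}\le\frac{Y(x_i)}{1-\delta/10}.$$
The mean squared distance to $q$ is therefore at most $(1+\lambda+\delta/2)/(1-\delta/10)\le1+\delta$.

The variance of the sample is $\frac12(1-1/h)$ times its average squared pairwise distance. Since $u\ge f(u)$, it is at least $(1-1/h)(\beta-5\lambda-\delta/2)\ge\beta-\delta$.

Finally, sampling without replacement changes the distribution by at most $h^2/|C|\le0.001$ in total variation. $\square$

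**Lemma 3.6.** *With probability at least $0.99$, Algorithm 1 forms a useful group for $q$.*

*Proof.* Consider one copy, and condition on a choice in Step 1 for which the event of Lemma 3.4 holds. Write $a_C=|A\cap C|$. Since $|A|\ge m\ge M_0$, each good bucket satisfies
$$a_C\ge|A|/M_0\ge m/M_0\qquad\text{and}\qquad a_C\ge e^{-8T}M_0=e^T\ge h^3 .$$
By the first bound and Definition 1.1, $\mu_C$ has variance at least $\beta$. So Lemma 3.5 applies to every good bucket.

Let $F$ count the good buckets with $U_C\le a_C/m$. Then
$$\mathbb EF=\sum_{C\text{ good}}\min\{1,a_C/m\}\ge\tfrac12 .$$
Pairwise independence and the second moment method give $\Pr[F>0]\ge\mathbb EF/(1+\mathbb EF)\ge1/3$.

Fix such a bucket $C$. Its threshold in Step 3 is at least $h/a_C$. So the number of its kept points dominates a $\operatorname{Bin}(a_C,h/a_C)$ variable, whose median is $h$. Hence $C$ yields a group with probability at least $1/2$.

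The $h$ points of lowest priority form a uniform subset of $C$, independently of how many priorities fall below the threshold. By Lemma 3.5, the group is useful with probability at least $1/2$.

One copy thus succeeds with probability at least $\frac12\cdot\frac13\cdot\frac12\cdot\frac12=\frac1{24}$. All 120 copies fail with probability at most $e^{-5}<0.01$. $\square$

We can now state the reduction.

**Theorem 3.7 (Reduction to ordinary ANN).** *Let $c>1$, $0<\epsilon<\min\{1,c^2-1\}$ and $k\ge3$. There are $K=O(\epsilon^{-8})$ and a one-pass algorithm with the following guarantees.*

- *In expectation, it keeps $O(\epsilon^{-10}k\log k)$ points and spends $\tilde O(d)$ time per stream point.*
- *It produces $O(1/\epsilon)$ ordinary ANN instances, whose total size is at most the number of kept points.*
- *Let $q$ be $(m,\beta,M)$-spread with $M\ge k^K$. With probability at least $0.99$, some instance has approximation factor at least $c_{\beta,\epsilon}$ and contains a point within its near radius of $q$. That radius is at most $\sqrt{1-\beta+\epsilon}\,r$.*
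- *A valid answer from any instance yields a point of $P\cap B(q,cr)$ in time $O(d/\epsilon^2)$.*

*Proof.* Run Algorithm 1 with $D=1$. Every query is tame, and $M\ge M_0$. Apply (4) and Lemmas 3.1 and 3.6. $\square$

A larger $D$ reduces the spread that is needed, but then some queries are not tame. Such a query has so many points at a larger radius that plain sampling answers it quickly.

**Theorem 3.8 (Time–space trade-off).** *Fix $c>1$, $0<\epsilon<\min\{1,c^2-1\}$ and $\rho_u\ge0$. There is a one-pass algorithm that keeps $\tilde O(k)$ points and then builds a data structure of size $\tilde O(dk^{1+\rho_u+o(1)})$ with the following guarantee.*

*For every $\beta\in[0,1]$ and every $(m,\beta,M)$-spread query $q$ with $M\ge k^{K/c^2}$, with probability at least $0.9$ it returns a point of $P\cap B(q,cr)$ in time*
$$\tilde O\big(d\,k^{\rho_q(c_{\beta,\epsilon},\,\rho_u)+o(1)}\big).$$
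*Here $K=O(\epsilon^{-8})$ depends only on $\epsilon$.*

*Proof.* Take $D=\max\{1,\lfloor c^2/2\rfloor\}\ge c^2/4$. We may assume $k\ge e^D$. Then $M_0\le k^{K_0/D}\le M$. Run Algorithm 1, and index each $I_j$ by Theorem 2.1 with parameter $\rho_u$.

In the same pass, take one more sample for each integer $R\ge1$ with $R^2<D$. Such $R$ exist only if $D\ge2$, in which case $D\le c^2/2$. The sample for $R$ contains each point independently with probability $\min\{1,5e^{-\Lambda R^2}/m\}$. Its expected size is at most
$$5k^{1-R^2/D}\le5k^{1-2R^2/c^2}\le5k^{(1-R^2/c^2)^2}.$$
Index it by Theorem 2.1, with near radius $R$, factor $c/R$ and space exponent $(1-R^2/c^2)^{-2}$. This takes space $dk^{1+o(1)}$ and query time $dk^{o(1)}$.

Abort if any of these samples, or the sample of Algorithm 1, exceeds $100D$ times its bound in expectation. This has probability at most $0.01$. A query first tries the additional indices and then runs Step 6.

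If $q$ is not tame, then (5) fails for some $R$ with $R^2<D$. The sample for $R$ meets $B(q,R)$ with probability at least $1-e^{-5}$. Its index then returns a point within distance $c$ with probability at least $0.99$.

If $q$ is tame, Lemma 3.6 gives a useful group in some $I_j$ with probability at least $0.99$. The index of $I_j$ then succeeds with probability at least $0.99$. In that case Step 6 visits only instances $I_i$ with $i\ge j$. By Lemma 3.1, all of them have factor at least $c_{\beta,\epsilon}$, which gives the time bound. $\square$

**Corollary 3.9 (Separated streams).** *Suppose the stream points are pairwise at least $\sigma r$ apart, and let $\beta=\sigma^2/2\le1$. There is $K'=O(\epsilon^{-8})$ such that the following holds for every fixed $\eta\in(0,1)$ with $\eta/(1-\eta)>K'/c^2$. The bounds of Theorem 3.8, with $k=n^{1-\eta}$, apply to every query with at least $m=n^\eta$ points within distance $r$.*

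*Proof.* Let $K'$ be the constant for $\epsilon/2$, and let $M=k^{K'/c^2}$. For large $n$ we have $m/M\ge2/\epsilon$. The query is then $(m,\beta',M)$-spread with $\beta'=(1-\epsilon/2)\beta$. Finally, $c_{\beta',\epsilon/2}\ge c_{\beta,\epsilon}$. $\square$

Substituting $a=c_\beta$ into $\rho_q(a,\rho_u)$ gives the table in Section 1.2.

### 3.3 Extension to Batch Queries

Every returned point can be checked against its query. So $O(\log(2B))$ independent sketches, queried in parallel, answer a fixed batch of $B$ spread queries simultaneously with probability at least $0.9$. Space and time per query grow by this logarithmic factor.

### 3.4 ANN in the Turnstile Model

Suppose points carry identifiers and may be deleted, and at most $n$ are present at any time. The promise now refers to the points present when the query arrives.

**Corollary 3.10.** *Fix $\beta$, let $M\ge k^K$, and put $\rho=(1-\beta+\epsilon)/(c^2-\beta)$. Problem 1.2 can be solved under interleaved insertions, deletions and queries. The expected space is $\tilde O(dk^{1+\rho+o(1)})$, and the expected query and update times are $\tilde O(dk^{\rho+o(1)})$.*

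*Proof.* Use $D=1$. Whether a point is kept depends only on its own priority and label. After we remove the deleted points, the sample therefore has the same distribution as if only the surviving points had arrived.

Each update changes at most one group per copy. Maintain the instances $I_j$ with $r_j^2\le1-\beta+\epsilon$ using Theorem 2.2, with parameters set for $100$ times the bound (4). By Markov's inequality, this size is exceeded at a given time with probability at most $0.01$. Lemmas 3.1 and 3.6 give correctness. $\square$

## 4 Lower Bounds

The factor $c_\beta$ cannot be improved.

**Theorem 4.1 (Reduction from ordinary ANN).** *Let $\beta'=\beta+\epsilon<1$ and $m\ge2M/\epsilon$. Consider any data structure for Problem 1.2 on $n=km$ points in dimension $d+O(\epsilon^{-2}\log m)$. It solves ordinary $c_{\beta'}$-ANN on $k$ points in $\mathbb R^d$, with the same space and one call per query.*

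*Proof.* Scale the ordinary instance $Q$ so that its near radius is $\sqrt{1-\beta'}$. Choose unit vectors $e_1,\dots,e_m$ with pairwise inner products at most $\epsilon/2$. Random sign vectors show that dimension $O(\epsilon^{-2}\log m)$ suffices. Define
$$P=\{(p,\sqrt{\beta'}\,e_i):p\in Q,\ 1\le i\le m\},$$
and map a query $q$ to $(q,0)$. Its squared distance to each copy of $p$ is $\|q-p\|^2+\beta'$.

Suppose $\|q-p\|^2\le1-\beta'$. Then all $m$ copies of $p$ lie within distance $1$. Any $j\ge m/M\ge2/\epsilon$ of them have variance at least $\beta'(1-1/j-\epsilon/2)\ge\beta$. So the query is $(m,\beta,M)$-spread.

An answer within distance $c$ identifies $p'\in Q$ with $\|q-p'\|^2\le c^2-\beta'$. This is a $c_{\beta'}$-approximate answer. $\square$

**Remark 4.2 (Consequences of the reduction).** Theorems 3.7 and 4.1 place Problem 1.2 between two ordinary ANN problems whose factors both tend to $c_\beta$. Lowering any exponent in the last column of our table by a constant would therefore improve the worst-case trade-off of [ALRW17].

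Unconditional bounds transfer as well. For $a$-ANN on $N$ points in Hamming space, [ALRW17] show that a structure reading one cell of $N^{o(1)}$ bits needs $N^{(a/(a-1))^2-o(1)}$ cells. Hamming distance is squared Euclidean distance, so we may take $a=c_{\beta'}^2$. A one-probe structure for Problem 1.2 then needs
$$k^{\left(\frac{c^2-\beta-\epsilon}{c^2-1}\right)^2-o(1)}$$
cells. As $\epsilon\to0$, this is the exponent that Theorem 3.8 attains with $k^{o(1)}$ query time.

Theorem 3.7 finds $\tilde O(k)$ centers such that each spread query is likely to be within $\sqrt{1-\beta+\epsilon}\,r$ of one of them. This fails when $M$ is a small power of $k$.

**Proposition 4.3.** *Let $\beta=0.995$ and $\epsilon=0.005$. For infinitely many $k$, there are a data set and a family of $(m,\beta,k^{1/300})$-spread queries with the following property. Suppose a random set of centers comes within $\sqrt{1-\beta+\epsilon}\,r$ of each query with probability at least $1/2$. Then its expected size is at least $k^{5/2}$.*

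*Proof.* Let $d$ be large and even, let $P=\{\pm d^{-1/2}\}^d$, and let $r^2=1/2$. The queries are the vectors in $\{0,\pm d^{-1/2}\}^d$ with exactly $d/2$ zeros. For a query $q$, let $A$ consist of the points that agree with $q$ on its support. They lie at distance exactly $r$ from $q$, and $m=k=2^{d/2}$.

For $X$ uniform in $A$ and any vector $\zeta$, we have $\mathbb Ee^{\langle\zeta,X-q\rangle}\le e^{\|\zeta\|^2/(2d)}$. If $S\subseteq A$ and $|S|\ge m/M$, Jensen's inequality gives
$$\langle\zeta,z(S)-q\rangle\le\ln M+\|\zeta\|^2/(2d).$$
Taking $\zeta=d\,(z(S)-q)$ yields $\|z(S)-q\|^2\le2(\ln M)/d$. For $M=k^{1/300}$, this is below $0.005r^2$. By (1), $q$ is spread.

Two queries within $0.1r$ of one center differ in at most $0.02d$ coordinates. So one center serves at most $\sum_{i\le0.02d}\binom di2^i\le2^{0.17d}$ queries. There are at least $2^{1.5d}/(d+1)$ queries. The expected number of centers is therefore at least $2^{1.33d}/(2d+2)\ge k^{5/2}$. $\square$

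## 5 Conclusion

A dense neighborhood helps near neighbor search in two ways. Its size reduces the number of points from $n$ to $n/m$. Its spread raises the approximation factor from $c$ to $\sqrt{(c^2-\beta)/(1-\beta)}$. Uniform sampling obtains only the first gain, while sampling small groups from hash buckets obtains both.

Two questions remain. First, we do not know the optimal exponents when $M$ is below $k^{K/c^2}$. Proposition 4.3 limits reductions to centroids, but it does not limit all data structures. Second, the bound $K=O(\epsilon^{-8})$ is probably far from tight, and a much smaller constant would be needed to give guarantees at practical scales.
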